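\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Exact Recovery in the Two-Dimensional Block Model:\\ Sharp Statistical and Low-Degree Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic block model with two symmetric communities, efficient algorithms reach the information-theoretic limit. We study the same model one dimension higher. Random signs are hidden on the \emph{edges} of $K_n$, and each \emph{triangle} appears with probability $p$ or $q$ according to the product of its three signs. For $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$ with constant $\alpha>\beta>0$, exact recovery has a sharp threshold at $\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}=2$. Our main result is a second sharp threshold, polynomially far from the first. Let $s=(p-q)^2/((p+q)(2-p-q))$ and fix $\eps>0$. If $ns^2\ge(1+\eps)\frac{27}{256}$, a polynomial-time algorithm that knows $p$ and $q$ achieves exact recovery. If $ns^2\le(1-\eps)\frac{27}{256}$, polynomials of degree at most $n^{c(\eps)}$ have vanishing correlation with the sign of a given triangle. For diverging degree in this range, their best squared correlation is asymptotic to $s\,G(ns^2)$, where $G$ is Tutte's generating function for planar triangulations. The second threshold also holds on every symmetric binary-input channel. Its negative side is proved for low-degree estimators, not for all efficient algorithms.
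\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is the standard setting in which to compare what can be learned from a network with what can be learned efficiently. In its simplest form, each of $n$ vertices carries a hidden sign. Two vertices are joined with probability $p$ if the product of their signs is $+1$, and with probability $q$ otherwise.

Abbe, Bandeira and Hall \cite{ABH}, and independently Mossel, Neeman and Sly \cite{MNS3}, found the threshold for recovering all the signs. For $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, it is $J(\alpha,\beta)=1$, where
\[
J(\alpha,\beta)=\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}.
\]
Detection, which asks only for a nontrivial correlation with the signs, becomes possible earlier, at the Kesten--Stigum threshold \cite{Mas,MNS1,MNS2}. Both thresholds are reached in polynomial time. The paper \cite{ABH} offers two ways to read these facts. One is that the SBM is a linear code sent through a memoryless channel. The other is that each threshold is the noisy form of a transition in random graphs: connectivity for recovery, and the giant component for detection. It also asks how the algorithms for the two tasks are related.

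Both readings lead to a next case. The code of the SBM is the coboundary map from vertices to edges, and the next coboundary map goes from edges to triangles. We therefore hide a sign on every edge, and draw each triangle with probability $p$ or $q$ according to the product of the signs around it. One may think of unobserved friendly and hostile relations, where three people are more likely to meet when their relations are balanced.

In two dimensions, however, connectivity has two meanings. A random complex becomes homologically connected when the density of triangles is $2\log(n)/n$ \cite{LM}, and simply connected only at density $n^{-1/2+o(1)}$ \cite{BHK}. We show that inference splits in the same way. The statistical threshold is the noisy form of the first transition. The low-degree threshold lies at the scale of the second, and a polynomial-time algorithm attains it. We determine the constants in both.

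\section{Related works}

After \cite{ABH}, the recovery threshold was shown to be efficiently attainable by semidefinite programming \cite{HWX,Ban}, for any fixed number of communities \cite{AS}, and in hypergraph block models \cite{GJ}. In all of these models the labels sit on vertices. We are not aware of earlier work on the thresholds of the model considered here.

The closest results concern the noiseless random complex, in which every triangle is present independently with probability $r$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Linial, Meshulam \cite{LM} & first homology over $\F_2$ vanishes & $r=2\log(n)/n$\\ \hline
Babson, Hoffman, Kahle \cite{BHK} & simple connectivity & $r=n^{-1/2+o(1)}$\\ \hline
Lubetzky, Peled \cite{LubP} & every 3-cycle bounds a stacked disc & $nr^2=4/27$\\ \hline
Luria, Peled \cite{LurP} & every 3-cycle bounds a disc & $nr^2=27/256$\\ \hline
\end{tabular}
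\end{center}

The constant $27/256$ comes from Tutte's enumeration of planar triangulations \cite{Tut}. Its role in random complexes was discovered by Luria and Peled, who used it to bound the threshold for simple connectivity. Their theorem concerns the existence of discs. To decode, we must sum noisy evidence over superpolynomially many discs in polynomial time. To prove a converse, we must rule out every other low-degree statistic.

\section{Information theoretic perspective and main results}\label{sec:model}

Let $x=(x_{uv})$ be independent uniform signs on the pairs of $[n]$. A \emph{triangle} is any three-element subset of $[n]$, and its sign is $z_{uvw}=x_{uv}x_{vw}x_{uw}$. A \emph{switching} $x_{uv}\mapsto\iota_u\iota_vx_{uv}$, with $\iota\in\{\pm1\}^n$, does not change $z$. Conversely, $z$ determines $x$ up to switching, because the switching with $x_{1v}=1$ for all $v$ has $x_{vw}=z_{1vw}$. \emph{Exact recovery} means finding $z$ with probability tending to one (w.h.p.).

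Given $x$, we observe independent outputs $Y_t$, one for each triangle. The law of $Y_t$ is $P_+$ if $z_t=1$ and $P_-$ otherwise. The channel $(P_+,P_-)$ is known and may depend on $n$. The \emph{two-dimensional block model} is the case $P_+=\mathrm{Bernoulli}(p)$, $P_-=\mathrm{Bernoulli}(q)$. A channel is \emph{symmetric} if an involution of the outputs exchanges $P_+$ and $P_-$.

Put $\mu=(P_++P_-)/2$, define $\varphi$ by $dP_\pm=(1\pm\varphi)\,d\mu$, and let $s=\int\varphi^2d\mu$ and $\kappa=\int\varphi^3d\mu$. We assume $s>0$. The \emph{scores} $\Phi_t=\varphi(Y_t)$ satisfy
\begin{equation}\label{eq:score}
|\Phi_t|\le1,\qquad \E[\Phi_t\mid x]=sz_t,\qquad \E[\Phi_t^2\mid x]=s+\kappa z_t\le2s.
\end{equation}
In the block model, $s=(p-q)^2/((p+q)(2-p-q))$. The censored channel of \cite{ABBS} reveals a sign with probability $r$ and then flips it with probability $\theta$. It is symmetric and has $s=r(1-2\theta)^2$.

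\begin{definition}
A function of $Y$ has degree at most $D$ if it is a sum of bounded functions that each depend on at most $D$ outputs. For a fixed triangle $t$, let
\[
\Corr_D=\sup\bigl\{\E[f(Y)z_t]:\ f\text{ has degree at most }D,\ \E f(Y)^2\le1\bigr\}.
\]
\end{definition}

In the block model this is the usual degree of a polynomial. The least mean squared error at degree $D$ is $1-\Corr_D^2$.

Let $\tau_k$ be the number of simplicial triangulations of a triangle with labelled corners and $k$ unlabelled interior vertices. These have no nontrivial automorphism fixing the corners. Tutte \cite{Tut} proved that
\begin{equation}\label{eq:tutte}
\tau_k=\frac{2\,(4k+1)!}{(k+1)!\,(3k+2)!}=\Theta\bigl(k^{-5/2}\gamma^k\bigr),\qquad \gamma=\frac{256}{27}.
\end{equation}
The series $G(y)=\sum_{k\ge0}\tau_ky^k=1+y+3y^2+13y^3+\cdots$ has $G(1/\gamma)=32/27$. In particular, $\tau_k\le\gamma^k$.

Theorems \ref{thm:lower} and \ref{thm:upper} place the statistical threshold of the block model at $J(\alpha,\beta)=2$. Theorem \ref{thm:alg} gives exact recovery in polynomial time when $ns^2\ge(1+\eps)/\gamma$, and shows that $\Corr_D\to1$ there at logarithmic degree. Theorem \ref{thm:ld} treats $ns^2\le(1-\eps)/\gamma$, for the block model and for symmetric channels. It shows that
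\[
\Corr_D^2=(1+o(1))\,s\,G(ns^2)\qquad\text{for } 1\ll D\le n^{c(\eps)}.
\]
The single output $Y_t$ already achieves squared correlation $s$. Below the threshold, all the other outputs together help a low-degree estimator by a factor of at most $32/27+o(1)$. Above it, every sign can be found. Thus low-degree detection and efficient exact recovery begin at the same point.

The table summarizes the thresholds for the block model.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & Signs on vertices & Signs on edges (this paper)\\ \hline\hline
Exact recovery & $J(\alpha,\beta)=1$ & $J(\alpha,\beta)=2$\\ \hline
Efficient exact recovery, down to & $J(\alpha,\beta)=1$ & $ns^2=27/256$\\ \hline
Low-degree detection & $ns=1$ & $ns^2=27/256$\\ \hline
\end{tabular}
\end{center}
For $p=a/\sqrt n$ and $q=b/\sqrt n$, the new threshold reads $(a-b)^2=\frac{3\sqrt3}{8}(a+b)$. For a fixed ratio $p/q>1$, maximum likelihood needs order $n^2\log n$ triangles to be present, while low-degree estimators need order $n^{5/2}$.

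Low-degree bounds are evidence of computational hardness, not a proof of it. They have a familiar exception for noiseless parities: on the censored channel with $\theta=0$, Gaussian elimination works from the Linial--Meshulam threshold on. We conjecture hardness only for noisy channels, such as the block model with a fixed ratio $p/q>1$.

\section{Additional related literature}

The censored model is a mean-field version of the random-plaquette gauge model \cite{DKLP}. It is also a noisy 3-XOR system in $N=\binom n2$ variables. Our algorithm uses order $N^{5/4}$ equations, whereas known polynomial-time methods use about $N^{3/2}$ when the triples of variables are uniformly random. Dinur, Filmus, Harsha and Tulsiani \cite{DFHT} placed variables on edges and equations on triangles to obtain explicit sum-of-squares lower bounds.

Our algorithm follows Hopkins and Steurer \cite{HS} in evaluating a statistic of logarithmic degree by colour coding \cite{AYZ}. Its variance is controlled by the overlap of two random discs, in the way that overlaps of paths are used in \cite{AMMSS}. The final correction on held-out data follows \cite{ABH}. A constant from enumeration, Otter's, also governs the algorithm of \cite{MWXY} for correlated graphs.

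For the converse, a reduction from hypothesis testing against independent outputs would not suffice. The sum over tetrahedra of the product of the four scores already solves that problem when $ns\to\infty$. We instead use the approach to estimation of Schramm and Wein \cite{SchW}, in the dual form of Sohn and Wein \cite{SohW}. The new steps are a decomposition of the dual certificate into surfaces, and a count of those surfaces that keeps Tutte's growth rate uniformly in the genus.

\section{Information theoretic lower bound}

In this section and the next, we consider the block model with $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, where $\alpha>\beta>0$ are constants. Write $J=J(\alpha,\beta)$.

\begin{theorem}\label{thm:lower}
If $J<2$, every estimator recovers $z$ with probability $o(1)$.
\end{theorem}

As in \cite{ABH}, we look for one sign whose reversal increases the likelihood. For an edge $e$, let $X_e=-\sum_{t\supset e}z_tY_t$. Each triangle containing $e$ has an edge that lies in none of the others. Hence the $n-2$ summands are independent. Each equals $1$ with probability $q/2$ and $-1$ with probability $p/2$.

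\begin{lemma}\label{lem:bad}
If $J<2$, then w.h.p.\ some edge has $X_e\ge1$.
\end{lemma}

\begin{proof}
Let $\rho=\p(X_e\ge1)$ and $j=\lceil\frac12\sqrt{\alpha\beta}\log n\rceil$. Consider the event that exactly $j$ summands equal $-1$ and exactly $j+1$ equal $1$. By Stirling's formula,
\[
\rho\ge(1-o(1))\,n^{-(\alpha+\beta)/2}\,\frac{(\frac\alpha2\log n)^j(\frac\beta2\log n)^{j+1}}{j!\,(j+1)!}=n^{-J-o(1)}.
\]
So $\binom n2\rho\to\infty$.

For $e\ne e'$, remove from $X_e$ and $X_{e'}$ the triangles contained in the vertex set $e\cup e'$. At most two are removed from each sum. Every remaining triangle has a private edge, so the truncated sums are independent of each other and of the removed terms. Each truncated sum $X'$ satisfies $(1-2p)\,\p(X'\ge1)\le\rho$. Also, Markov's inequality for $(\alpha/\beta)^{X'/2}$ gives
\[
\p(X'\ge-1)\le\sqrt{\alpha/\beta}\,\Bigl(1-\frac{p+q}2+\sqrt{pq}\Bigr)^{n-4}=O(n^{-J}).
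\]
Splitting according to whether some removed triangle is present, we get
\[
\p(X_e\ge1,\ X_{e'}\ge1)\le(1+o(1))\rho^2+O(pn^{-2J})=(1+o(1))\rho^2.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Reversing $x_e$ changes the log-likelihood by
\[
X_e\log\frac{p(1-q)}{q(1-p)}+\Bigl(\sum_{t\supset e}z_t\Bigr)\log\frac{1-q}{1-p}.
\]
By Hoeffding's inequality, w.h.p.\ $|\sum_{t\supset e}z_t|\le n^{2/3}$ for all $e$, and then the second term is $o(1)$. By Lemma \ref{lem:bad}, w.h.p.\ the true $z$ does not maximize the likelihood. Since $z$ is uniform on its range, no estimator succeeds more often than maximum likelihood.
\end{proof}

\section{Information theoretic upper bound}

\begin{theorem}\label{thm:upper}
If $J>2$, maximum likelihood recovers $z$ w.h.p.
\end{theorem}

A competitor to $x$ is obtained by reversing the signs on a graph $H$. We may take $H$ to be \emph{minimal}, meaning that it has the fewest edges in its switching class. Let $b(H)$ count the triangles that contain an odd number of edges of $H$. The following expansion bounds are known \cite{LM,MW,MatW}. We include a short proof.

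\begin{lemma}\label{lem:exp}
Let $H$ be minimal with $m$ edges. Then $b(H)\ge mn/3$. If $m\le n^2/\log^3n$, then $b(H)\ge(\frac12-o(1))mn$. If $m\le n/\log n$, then $b(H)\ge(1-o(1))mn$.
\end{lemma}

\begin{proof}
For each vertex $w$, the pairs $uv$ for which $uvw$ is odd form a switching of $H$, so there are at least $m$ of them. Summing over $w$ gives the first bound.

An edge $uv\in H$ is the only edge of $H$ in at least $n-\deg u-\deg v$ triangles. This gives the third bound.

For the second, minimality forces all degrees to be at most $n/2$. At most $2m\log(n)/n$ vertices have degree above $n/\log n$, and they span at most $2m/\log n$ edges. Every other edge has $n-\deg u-\deg v\ge n/2-n/\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Markov's inequality to the square root of the likelihood ratio. The competitor given by $H$ is at least as likely as $x$ with probability at most
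\[
\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)^{b(H)}=n^{-(J+o(1))\,b(H)/n}.
\]
There are at most $(en^2/2m)^m$ graphs with $m$ edges. By Lemma \ref{lem:exp}, the minimal ones contribute at most
\[
n^{(2-J+o(1))m},\qquad n^{(1-J/2+o(1))m},\qquad n^{(-J/3+o(1))m}
\]
in the ranges $m\le n/\log n$, $n/\log n<m\le n^2/\log^3n$ and $m>n^2/\log^3n$, respectively. The sum over $m\ge1$ is $o(1)$.
\end{proof}

\section{Efficient algorithms}

\begin{theorem}\label{thm:alg}
Fix $\eps>0$ and consider any channels with $ns^2\ge(1+\eps)\frac{27}{256}$. A randomized algorithm that is given $s$ and the scores recovers $z$ w.h.p., using $n^{O_\eps(1)}$ arithmetic operations. Moreover, there is a constant $C_\eps$ such that $\Corr_D\to1$ for $D\ge C_\eps\log n$.
\end{theorem}

From now on, implied constants may depend on $\eps$, and we assume $\eps<1$.

\subsection{An estimator based on triangulated discs}

For a set $A$ of triangles, let $\partial A$ be the set of edges that lie in an odd number of its members. We add sets modulo 2, and write $z^A=\prod_{t\in A}z_t$, and similarly for other products. Call $A$ a \emph{2-cycle} if $\partial A=\emptyset$, and \emph{acyclic} if it contains no nonempty 2-cycle. Since $z^A=\prod_{e\in\partial A}x_e$, the expectation $\E z^A$ is $1$ for a 2-cycle and $0$ otherwise. In particular, the signs of an acyclic set are independent and uniform.

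A \emph{disc on $t$} is a set $T$ of triangles that forms a simplicial disc with boundary $\partial t$. It is acyclic and has $z^T=z_t$. If it has $k$ interior vertices, then $|T|=2k+1$. For two discs on $t$ we have $z^{T+T'}=1$, so \eqref{eq:score} gives
\begin{equation}\label{eq:mom}
\E[z_t\Phi^T]=s^{|T|},\qquad
\E[\Phi^T\Phi^{T'}]=s^{|T+T'|}\,\E\!\!\prod_{u\in T\cap T'}\!\!(s+\kappa z_u)=s^{|T\cup T'|}.
\end{equation}

\begin{lemma}\label{lem:euler}
Let $T$ be a disc on $t$, let $B\subseteq T$ have $j$ vertices outside $t$, and put $\Delta=2j-|B|$. Then $|\partial B+\partial t|\le3(\Delta+1)$. In particular $\Delta\ge-1$, and $\Delta\ge0$ unless $B=T$.
\end{lemma}

\begin{proof}
The case $T=\{t\}$ is immediate. Otherwise $T\cup\{t\}$ is a sphere. The edges of $B\cup\{t\}$ form a simple planar graph on $j+3$ vertices, so their number $E$ is at most $3j+3$. Counting incidences gives $|\partial B+\partial t|=2E-3(|B|+1)\le3(\Delta+1)$. Since $T$ is acyclic, the left side vanishes only for $B=T$.
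\end{proof}

Define $s_0$ by $ns_0^2=(1+\eps/2)/\gamma$. Assign each triangle independently to part $1$, $2$ or $3$, with probabilities $s_0/s$, $\pi$ and $\pi$. Here $\pi=(1-s_0/s)/2$ is bounded away from zero. Let $\Phi_{i,t}$ equal $\Phi_t$ if $t$ is in part $i$, and $0$ otherwise. The scores $\Phi_1$ satisfy \eqref{eq:mom} with $s_0$ in place of $s$.

We need a family of discs that grows almost as fast as Tutte's and has small separators. By \eqref{eq:tutte}, we can fix $K\ge2$ such that
\begin{equation}\label{eq:K}
\tau_K\,(ns_0^2)^K\ge2(4K+2).
\end{equation}
Call the $\tau_K$ triangulations with $K$ interior vertices \emph{gadgets}. In each gadget choose an \emph{exit} face that has no edge on the outer triangle, and order its vertices. Such a face exists because $2K+1>3$. The other $2K$ faces form the \emph{block} of the gadget. A \emph{tube} is a sequence of gadgets, each inserted into the exit face of the previous one. The last exit face is kept.

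Let $m=\lceil\log_2n\rceil$. A \emph{shape} on $t=abc$ consists of a central vertex $o$ and three tubes of length $m$, inserted into $abo$, $bco$ and $cao$. It has $k=3mK+1$ interior vertices. A \emph{placement} is a shape together with an injection of these vertices into $[n]\setminus t$. Each placement gives a disc on $t$, which we denote by the same letter. Define
\[
f_t=\sum_{\text{placements }T}\Phi_1^T .
\]
The main estimate is proved in Appendix \ref{app:overlap}.

\begin{lemma}\label{lem:overlap}
For independent uniform placements $T$ and $T'$, we have $\E\,s_0^{-|T\cap T'|}=1+o(1)$.
\end{lemma}

By \eqref{eq:mom}, this says exactly that
\begin{equation}\label{eq:conc}
\E f_t^2=(1+o(1))\,(\E[z_tf_t])^2 .
\end{equation}

\begin{lemma}\label{lem:partial}
From part 1 one can compute, in $n^{O(K)}$ operations, a sign $\hat z_t$ with $\p(\hat z_t\ne z_t)=o(1)$.
\end{lemma}

\begin{proof}
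Colour $[n]\setminus t$ uniformly with $k$ colours. Restrict the sum $f_t$ to the placements whose interior vertices have distinct colours. Each placement survives with probability $\omega=k!/k^k\ge e^{-k}$.

The restricted sum is computed by dynamic programming. Let $u$ be an ordered triangle and $C$ a set of $iK$ colours, none of which appears on $u$. Let $R_i(u,C)$ be the sum of the score products over tubes of length $i$ placed in $u$ whose interior vertices use each colour of $C$ once. Then $R_0(u,\emptyset)=\Phi_{1,u}$. One obtains $R_{i+1}$ from $R_i$ by summing over the first gadget and the positions of its $K$ interior vertices. Finally, sum over the position of $o$ and over the ways to divide the other colours among the three tubes. The cost is $3^kn^{O(K)}=n^{O(K)}$.

Average over $\lceil ne^k\rceil$ independent colourings and divide by $\omega$. Call the result $\tilde f_t$. The coefficient of each placement in $\tilde f_t$ has mean $1$ and second moment at most $1+1/n$. All the pair moments in \eqref{eq:mom} are nonnegative, so $\E\tilde f_t^2\le(1+1/n)\E f_t^2$. Also $\E[z_t\tilde f_t]=\E[z_tf_t]>0$. By \eqref{eq:conc} and Chebyshev's inequality, $\hat z_t=\sign\tilde f_t$ is correct w.h.p.
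\end{proof}

\subsection{From most triangles to all triangles}

The remaining steps use parts 2 and 3. The idea is that, once most edge signs are known, the triangles through one vertex pose an ordinary two-community problem.
\begin{enumerate}
\item Set $\hat x_{1v}=1$, and $\hat x_{vw}=\hat z_{1vw}$ for $v,w\ne1$.
\item For each $u$, form the matrix $M_u(v,w)=\Phi_{2,uvw}\,\hat x_{vw}$ on $[n]\setminus\{u\}$, with zero diagonal. Let $y_u$ be the vector of signs of its leading eigenvector.
\item Output $\tilde x_{uv}=\sign\sum_{w\ne u,v}\Phi_{3,uvw}\,y_u(w)y_v(w)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Switch $x$ so that $x_{1v}=1$ for all $v$. The following three events hold w.h.p.
\begin{itemize}
\item The estimate $\hat x$ is wrong on $o(n^2)$ edges. This follows from Lemma \ref{lem:partial} and Markov's inequality.
\item For every $u$, the indicator matrix of the pairs $vw$ with $uvw$ in part 2 is within $o(n)$ of $\pi\mathbf 1\mathbf 1^T$ in operator norm. This follows from the matrix Bernstein inequality \cite{Tro}.
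\item Every edge lies in $(\pi+o(1))n$ triangles of part 3.
\end{itemize}
Condition on $x$, the partition and $\hat x$, and assume these events. The outputs in parts 2 and 3 are still independent and satisfy \eqref{eq:score}.

Write $x_u=(x_{uv})_{v\ne u}$. The errors in $\hat x$ change $\E M_u$ by $o(ns)$ in Frobenius norm, so $\|\E M_u-\pi s\,x_ux_u^T\|=o(ns)$. The entries of $M_u$ are bounded by $1$ and have variance at most $2s$. By matrix Bernstein, w.h.p.\ for all $u$,
\[
\|M_u-\E M_u\|=O\bigl(\sqrt{ns\log n}+\log n\bigr)=o(ns),
\]
since $ns=\Omega(\sqrt n)$. The leading unit eigenvector is therefore within $o(1)$ of $\pm x_u/\sqrt{n-1}$. (It suffices to compute it to accuracy $o(1)$.) Hence there are signs $\iota_u$ such that every $y_u$ agrees with $\iota_ux_u$ in all but $o(n)$ coordinates.

Now condition on part 2 as well. The sum in step 3 has mean $(\pi+o(1))\,ns\,\iota_u\iota_vx_{uv}$ and variance at most $2ns$. By Bernstein's inequality, its sign is $\iota_u\iota_vx_{uv}$ except with probability $e^{-\Omega(\sqrt n)}$. A union bound shows that $\tilde x$ is a switching of $x$ w.h.p.

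For the last claim, average $f_t$ over the random partition. The result is a function of $Y$ of degree at most $2k+1=O(\log n)$. Averaging preserves $\E[z_tf_t]$ and does not increase the second moment, so \eqref{eq:conc} gives $\Corr_{2k+1}\to1$.
\end{proof}

\section{Low-degree lower bound}

\begin{theorem}\label{thm:ld}
For every $\eps\in(0,1)$ there is $c>0$ with the following property. Consider the block model, or any symmetric channels, with $ns^2\le(1-\eps)\frac{27}{256}$. For $D\le n^c$,
\[
\Corr_D^2\le(1+o(1))\,s\,G(ns^2)=O(n^{-1/2}).
\]
If also $D\to\infty$, then $\Corr_D^2=(1+o(1))\,s\,G(ns^2)$.
\end{theorem}

We may assume $D\ge2$. Put $\sigma=s/(1-s)$. Represent the target triangle $t$ by an extra element $*$, with $\partial *=\partial t$ and $z_*=z_t$. For a set $A$ of triangles, let $A^*=A\cup\{*\}$.

\begin{definition}
A nonempty set $A$ is \emph{linked} if $A^*$ cannot be split into two nonempty parts whose boundaries span subspaces, over $\F_2$, that meet only in $0$. We write $\nu(A)$ for the dimension of the space of 2-cycles contained in $A^*$.
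\end{definition}

In matroid terms, $A^*$ is connected and has nullity $\nu(A)$. If $A$ is linked, every element of $A^*$ lies in a 2-cycle contained in $A^*$, since otherwise that element could be split off.

\begin{lemma}\label{lem:dual}
For the block model and for symmetric channels,
\[
\Corr_D^2\le\sum_{A\text{ linked},\ |A|\le D}(2D)^{2(\nu(A)-1)}\,\sigma^{|A|}.
\]
\end{lemma}

\begin{proof}
We construct a random variable $U$, depending on both $x$ and $Y$, such that $\E[Uf]=\E[z_*f]$ for every $f$ of degree at most $D$. Cauchy--Schwarz then gives $\Corr_D^2\le\E U^2$. All sets of triangles below have size at most $D$.

\emph{The block model.} Here the products $\Phi^A$ span the functions of degree at most $D$. Put $H_u=\Phi_u-sz_u$ and $V_u=1-s+(\kappa/s)z_u$. Given $x$, the $H_u$ are independent and centred, and
\[
\E[H_u\Phi_u\mid x]=\E[H_u^2\mid x]=sV_u\ge0.
\]
Every 2-cycle has even size, as one sees by counting incidences with edges. Expanding the product therefore gives $\E V^B\ge(1-s)^{|B|}$. Define numbers $w_B$ recursively by
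\begin{equation}\label{eq:w1}
\sum_{B\subseteq A}w_B\,\frac{\E[V^Bz^{A\setminus B}]}{\E V^B}=\E[z_*z^A],
\end{equation}
and let $U=\sum_Bw_BH^B/\E V^B$. Multiplying \eqref{eq:w1} by $s^{|A|}$ gives $\E[U\Phi^A]=\E[z_*\Phi^A]$. The $H^B$ are orthogonal, so
\[
\E U^2=\sum_B\frac{w_B^2s^{|B|}}{\E V^B}\le\sum_Bw_B^2\sigma^{|B|}.
\]

\emph{Symmetric channels.} Let $N_u=Y_u$ if $z_u=1$, and let $N_u$ be the image of $Y_u$ under the involution otherwise. The $N_u$ are i.i.d.\ with law $P_+$ and are independent of $x$. Put $h_u=(\varphi(N_u)-s)/(1-s)$. Since $\varphi$ is odd under the involution, we have $\E h_u=0$, $\E h_u^2=\sigma$, and $\E[h_ug(N_u)]=\E g(N_u)$ for every bounded odd $g$.

Let $I(A)$ be $1$ if some subset of $A$ has boundary $\partial t$, and $0$ otherwise. Define $w$ by
\begin{equation}\label{eq:w2}
\sum_{B\subseteq A}w_B=I(A),
\end{equation}
and let $U=z_*\sum_Bw_Bh^B$. Then $\E U^2=\sum_Bw_B^2\sigma^{|B|}$.

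It suffices to test $U$ against products $f=\prod_{u\in A_1\sqcup A_2}g_u(Y_u)$, where $g_u$ is odd on $A_1$, and even with mean zero on $A_2$. If $\partial A_1\ne\partial t$, averaging over $x$ shows that $\E[Uf]$ and $\E[z_*f]$ both vanish. Otherwise,
\[
\E[Uf]=\prod_{u\in A_1}\E g_u(N_u)\prod_{u\in A_2}\E[h_ug_u(N_u)]\sum_{A_2\subseteq B\subseteq A_1\cup A_2}w_B .
\]
The last sum equals $\sum_{S\subseteq A_2}(-1)^{|A_2\setminus S|}I(A_1\cup S)$. This is $1$ if $A_2=\emptyset$ and $0$ otherwise. So again $\E[Uf]=\E[z_*f]$.

\emph{The support of $w$.} In both cases $w_\emptyset=0$. We show by induction that $w_A=0$ unless $A$ is linked. Suppose that $A^*$ splits into $A_1^*$ and $A_2\ne\emptyset$. Every proper subset $B$ of $A$ that meets $A_2$ also splits, so $w_B=0$. The signs on $A_2$ are independent of those on $A_1^*$. Thus \eqref{eq:w1} for $A$, apart from the term $w_A$, is $\E z^{A_2}$ times \eqref{eq:w1} for $A_1$. Hence $w_A=0$. For \eqref{eq:w2}, use $I(A)=I(A_1)$ instead.

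\emph{The size of $w$.} The ratios in \eqref{eq:w1} lie in $[-1,1]$, so both recursions give $|w_A|\le1+\sum_{B\subsetneq A}|w_B|$. Let $B\subsetneq A$ be two linked sets. Then $i=\nu(A)-\nu(B)\ge1$. The 2-cycles of $B^*$ are those of $A^*$ whose coordinates in $A\setminus B$ vanish, and some $i$ of these conditions imply the rest. Since $B^*$ is the union of its 2-cycles, there are at most $D^i$ such sets $B$ for each $i$. By induction on $\nu=\nu(A)$,
\[
|w_A|\le1+\sum_{i=1}^{\nu-1}D^i(2D)^{\nu-i-1}\le(2D)^{\nu-1}.\qedhere
\]
\end{proof}

Next we use the ear decomposition of a connected matroid.

\begin{lemma}\label{lem:ear}
A linked set $A$ is a disjoint union of $\nu(A)$ nonempty acyclic sets $P_1,\dots,P_{\nu(A)}$, such that every vertex of $\partial P_i$ is a vertex of $t$ or of some earlier $P_j$.
\end{lemma}

\begin{proof}
A \emph{circuit} is a minimal nonempty 2-cycle. Every 2-cycle is a disjoint union of circuits. Start with $B=\{*\}$. As long as $B\ne A^*$, some circuit $Z\subseteq A^*$ meets both $B$ and its complement, because $A$ is linked. Choose one for which $P=Z\setminus B$ is minimal. Then $P$ is acyclic and $\partial P=\partial(Z\cap B)$.

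A circuit in $B\cup P$ that meets $P$ must also meet $B$, and so by minimality it contains $P$. Hence adding $P$ to $B$ raises the dimension of the space of 2-cycles by exactly one. Add $P$ to $B$ and repeat.
\end{proof}

To count the sets $P_i$, we turn them into surfaces. Recall that a connected closed surface of Euler genus $g$ has Euler characteristic $2-g$. A triangulation of it with $v$ vertices has $F=2v-4+2g$ faces. The next lemma is proved in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
For every $\eta>0$ there is $C$ such that, for all $v\ge4$ and $g\ge0$, there are at most $((1+\eta)\gamma)^vF^{C(g+1)}$ isomorphism classes of connected closed simplicial surfaces with $v$ vertices and Euler genus $g$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Suppose $n\sigma^2\le(1-\eps/2)/\gamma$. For $W\subseteq[n]$, let $S(W)$ be the sum of $\sigma^{|P|}$ over the nonempty acyclic sets $P$ with $|P|\le D$ and all vertices of $\partial P$ in $W$. There is $C=C(\eps)$ such that, if $\delta=D^C\sigma\le1/4$, then
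\[
S(W)\le4\delta\quad\text{whenever }|W|\le3D+3,\qquad\text{and}\qquad S(t)\le\sigma G(n\sigma^2)+6\delta^2 .
\]
\end{lemma}

\begin{proof}
\emph{From $P$ to a surface.} Take disjoint copies of the triangles of $P$. For each edge of $K_n$, pair up the triangles containing it, leaving one unpaired if the edge is in $\partial P$. Glue each pair along that edge, matching equal labels, and make no other identifications. The link of each resulting vertex is a path or a cycle. We thus get a surface $\Sigma$, possibly disconnected, whose vertices have labels in $[n]$. Labels may repeat, and boundary vertices have labels in $W$. Choose the pairings so that $\Sigma$ has as many vertices as possible.

We claim that $\Sigma$ is simplicial. Its faces are distinct triangles of $K_n$, so there are no loops and no two faces have the same vertices. Suppose that two edges $e,e'$ have the same endpoints $a,b$. They lie over the same edge of $K_n$, so one of them, say $e$, is interior. Take a path from $e$ to $e'$ in the link of $a$. Change the pairing so that the first and last faces of this path are glued to each other. Glue the other face at $e$ to the other face at $e'$, or leave it unpaired if there is none. The path closes into a cycle that omits the other face at $e$, so $a$ splits in two. The corners at $b$ still form at least one vertex, and no other vertex changes. This contradicts maximality.

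Every component of $\Sigma$ has a boundary, since a closed component would be a 2-cycle in $P$. Call a labelled component a \emph{piece}.

\emph{Counting pieces.} Consider a piece with $k$ interior vertices, $\ell$ boundary vertices and $b\ge1$ boundary circles. Then $\ell\ge3b$. Cap each circle with a cone. The result is a closed simplicial surface with $k+\ell+b$ vertices, at most $4D$ faces, and some Euler genus $g$. By Euler's formula, the piece has $2k+j$ faces, where
\[
j=\ell+2b+2g-4\ge1 .
\]
In particular, $\ell$, $b$ and $g$ are at most $3j$. The piece is specified by the closed surface, the $b$ apexes, and the labels. By Lemma \ref{lem:count}, the number of pieces with these parameters is at most
\[
((1+\eta)\gamma)^{k+\ell+b}\,(4D)^{O(g+1)+b}\,|W|^\ell\,n^k\le((1+\eta)\gamma n)^k\,D^{O(j)}.
\]
Take $\eta=\eps/4$, so that $(1+\eta)\gamma n\sigma^2\le1-\eps/4$. Multiply by $\sigma^{2k+j}$ and sum over $k,\ell,b,g$. The pieces with a given $j$ then have total weight at most $\delta^j$, for a suitable $C$.

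All pieces together have weight at most $2\delta$. Since $P$ is determined by its set of pieces, $S(W)\le e^{2\delta}-1\le4\delta$.

Now let $W=t$. A piece with $j=1$ has $\ell=3$, $b=1$ and $g=0$, so it is a triangulation of $t$. These pieces have weight at most $\sum_k\tau_kn^k\sigma^{2k+1}=\sigma G(n\sigma^2)$. Pieces with $j\ge2$ contribute at most $2\delta^2$. Sets of two or more pieces contribute at most $4\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
Since $s=O(n^{-1/2})$, we have $\sigma=(1+o(1))s$, and Lemma \ref{lem:sum} applies for large $n$. Choose $c$ so small that $D^{2C+2}\sigma\to0$. By Lemma \ref{lem:ear}, summing over the last ear first, the linked sets with $|A|\le D$ and $\nu(A)=\nu$ have total weight at most $S(t)(4\delta)^{\nu-1}$. Lemma \ref{lem:dual} then gives
\[
\Corr_D^2\le S(t)\sum_{\nu\ge1}(16D^2\delta)^{\nu-1}\le(1+o(1))\,s\,G(ns^2).
\]
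Here we used that $G$ is continuous and at least $1$ on $[0,1/\gamma]$.

For the matching bound, fix $L$. Let $f=\sum_T\Phi^T$, summed over all discs on $t$ with at most $L$ interior vertices. By \eqref{eq:mom},
\[
\E[z_tf]=\sum_Ts^{|T|}=(1+o(1))\,s\sum_{k\le L}\tau_k(ns^2)^k .
\]
The diagonal terms of $\E f^2$ have the same sum. Consider distinct discs with $k$ and $k'$ interior vertices, of which $j$ are common. By Lemma \ref{lem:euler} they share at most $2j$ faces. Such pairs contribute $O_L(n^{k+k'-j}s^{2(k+k'-j)+2})=O_L(s^2)$. Hence $\Corr_{2L+1}^2\ge(1-o(1))\,s\sum_{k\le L}\tau_k(ns^2)^k$. The series $G$ converges uniformly on $[0,1/\gamma]$, so letting $L\to\infty$ finishes the proof.
\end{proof}

\section{Conclusion and open problems}

The link between recovery and connectivity found in \cite{ABH} persists in dimension two. Maximum likelihood follows homology, while low-degree estimators gain, to first order, only what triangulated discs provide. In a graph, two vertices are homologous exactly when a path joins them, so this distinction does not arise in the SBM.

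Several questions remain. Theorem \ref{thm:ld} does not cover semidefinite hierarchies, and a reduction from a standard hard problem would strengthen the evidence for a gap. The exponent in our running time grows as $\eps\to0$, and we do not know whether it must. Finally, one can hide signs on the $(d-1)$-faces and observe the $d$-faces. For $d\ge3$, the spheres with the fewest facets on a given number of vertices are the stacked ones. In view of \cite{LubP}, we conjecture that the low-degree threshold is then $ns^d=d^d/(d+1)^{d+1}$.

\appendix
\section{Proof of technical lemmas}

\subsection{Overlap of two random discs}\label{app:overlap}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Fix $T$, and let $S=T\cup\{t\}$, which is a sphere. The event $T\cap T'=\emptyset$ contributes at most $1$ to the expectation. We show that the rest contributes $o(1)$.

Suppose that $B=T\cap T'$ is nonempty and has $j$ vertices outside $t$. Put $\Delta=2j-|B|$. Call the edges of $\partial B+\partial t$ \emph{border edges}. By Lemma \ref{lem:euler}, their number $\ell$ is at most $3(\Delta+1)$. Call a block of $T'$ \emph{full} if it is contained in $B$, and \emph{mixed} if it meets $B$ but is not full. Let $r$ be the number of full blocks.

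\emph{Few blocks are mixed.} Each block is connected through shared edges. Indeed, the dual graph of a simplicial sphere is 3-connected, and a block is such a sphere with two faces removed. Consecutive blocks of a tube also share an edge. So each mixed block has a border edge between two of its faces. Likewise, a full block followed by a block disjoint from $B$ gives a border edge between the two. Hence there are at most $\ell$ mixed blocks, and the full blocks form at most $\ell+3$ runs along the tubes. It follows that $|B|\le2K(r+\ell)+3$, and so
\begin{equation}\label{eq:j}
j\le Kr+O(\Delta+2).
\end{equation}

\emph{A full block has few choices.} Suppose we know the ordered outer triangle $u$ of a full block, as a triple in $[n]$. Let $u'$ be its exit. All edges of $u$ and $u'$ belong to faces of the block, so $u$ and $u'$ are edge-disjoint 3-cycles of $S$.

Two 3-cycles of a simple plane graph cannot cross. Thus $u'$ bounds a disc $E'$ inside one of the two discs $E\subset S$ bounded by $u$. Only two sets of faces of $S$ have boundary $\partial u+\partial u'$, namely $E\setminus E'$ and its complement. The complement is not connected through shared edges, so the block is $E\setminus E'$.

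For a given $E$, the possible discs $E'$ do not cross, and each has $|E|-2K\ge1$ faces. They are therefore pairwise face-disjoint, and there are at most $|E|/(|E|-2K)\le2K+1$ of them. So there are at most $4K+2$ choices for the block. Each choice determines the gadget and its ordered exit.

\emph{Counting placements.} A placement $T'$ with given $(j,\Delta,r)$ is specified by the following data.
\begin{enumerate}
\item The positions of the runs, and the first outer triangle of each run as an ordered triple of vertices of $T$. There are $k^{O(\Delta+2)}$ choices.
\item The gadgets. There are at most $(4K+2)^r\tau_K^{3m-r}$ choices. The shape is now known.
\item The faces of the shape that form $B$. They are determined by the border edges, so there are $k^{O(\Delta+2)}$ choices.
\item The images of the $j$ interior vertices of $B$. Under adjacency through edges, $B$ has at most $|\partial B|\le\ell+3$ components. In each component, the image of one ordered face determines the rest, because every edge of $S$ lies in exactly two faces. There are $k^{O(\Delta+2)}$ choices.
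\item The images of the other interior vertices. There are at most $n^{k-j}$ choices.
\end{enumerate}
The total number of placements is $(1-o(1))\tau_K^{3m}n^k$, and $s_0^{-|B|}=s_0^{\Delta-2j}$. So the contribution of $(j,\Delta,r)$ to the expectation is at most
\[
k^{O(\Delta+2)}\,s_0^{\Delta}\,(ns_0^2)^{-j}\Bigl(\frac{4K+2}{\tau_K}\Bigr)^{r}\le k^{O(\Delta+2)}\,s_0^\Delta\,2^{-r}.
\]
Here we used \eqref{eq:K}, \eqref{eq:j} and $1/\gamma<ns_0^2<1$. Since $j,r\le k=O(\log n)$ and $s_0=\Theta(n^{-1/2})$, the terms with $\Delta\ge1$ sum to $o(1)$.

If $\Delta\le0$, then $\ell\le3$. Either $B=T'$, or $T'\setminus B$ is the disc enclosed by a 3-cycle of $T'$ other than $t$. Any such disc lies inside one of the three tubes. Hence $r\ge2m$. These terms sum to at most $k^{O(1)}s_0^{-1}n^{-2}=o(1)$.
\end{proof}

\subsection{Counting surfaces uniformly in the genus}\label{app:count}

We use two published results about graphs with $N$ vertices and maximum degree three.
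\begin{itemize}
\item If such a graph embeds in the orientable surface of genus $h$, it can be made planar by deleting $O(\sqrt{hN})$ edges (Djidjev and Venkatesan \cite{DV}).
\item If it is planar, then for every $R\ge1$ it can be broken into components of at most $R$ vertices by deleting $O(N/\sqrt R)$ edges (Lipton and Tarjan \cite{LT}).
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $\Sigma$ be a surface as in the lemma. Its dual graph $\Gamma$ is cubic and has $F$ vertices. Call a spanning subgraph of $\Gamma$ \emph{flat} if each of its components has a regular neighbourhood in $\Sigma$ that is a sphere with holes. Fix a small $\zeta>0$.

\emph{A large flat subgraph.} Apply the two results above, together with the inequality of arithmetic and geometric means. We can delete $\zeta F+O_\zeta(g)$ edges of $\Gamma$ so that all components have size $O_\zeta(1)$. If $\Sigma$ is not orientable, do this in its orientable double cover, which has genus $g-1$, and delete the projections of the chosen edges.

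The Euler genera of disjoint subsurfaces of $\Sigma$ sum to at most $g$. So at most $g$ components have a neighbourhood of positive Euler genus. Delete all their edges too. The result is flat. Extend it to a maximal flat subgraph $\Gamma'$, and let $X$ be the set of edges of $\Sigma$ whose duals are missing from $\Gamma'$. Then
\[
|X|\le\zeta F+O_\zeta(g).
\]

\emph{The graph $X$ has a short description.} Joining two spheres with holes by one band gives a sphere with holes. By maximality, $\Gamma'$ is therefore connected. It follows that no nonempty subset of $X$ is the boundary of a set of faces. So the cycle space of $X$ injects into $H_1(\Sigma;\F_2)$ and has dimension at most $g$.

No vertex of $\Sigma$ meets exactly one edge of $X$. Otherwise, restoring the dual of that edge would complete a face of $\Gamma$. This splits one boundary circle of the neighbourhood in two and leaves its genus unchanged, contradicting maximality.

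A graph with no vertex of degree one and with cycle rank at most $g$ is a subdivision of a multigraph with at most $4g$ edges. Thus $X$ is an edge-disjoint union of at most $4g$ paths, possibly closed, whose internal vertices have degree two in $X$.

\emph{Cutting along $X$.} Since $\Gamma'$ is flat and connected, cutting $\Sigma$ along $X$ gives a sphere with holes. It has at most $v+2|X|$ vertices. Its boundary consists of two copies of each path, so there are at most $8g$ holes. It is simplicial: two edges with the same ends would be the two copies of an edge of $X$, but both ends of that edge have degree at least two in $X$ and have been split.

Cap each hole with a cone. This gives a simplicial sphere with $v'\le v+2|X|+8g$ vertices, and also $v'=O(F)$. For each $v'$, there are at most $\tau_{v'-3}\le\gamma^{v'}$ such spheres.

To rebuild $\Sigma$, it suffices to mark the apexes and to record, for each path, its length and the first directed edge of each of its two copies. There are $F^{O(g)}$ ways to do so. The number of surfaces is therefore at most
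\[
F^{O(g+1)}\,\gamma^{\,v+2\zeta F+O_\zeta(g)}.
\]
Since $4\le F\le2v+2g$, choosing $\zeta$ with $\gamma^{4\zeta}\le1+\eta$ proves the lemma.
\end{proof}

\end{document}
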